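\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}

\title{\textbf{How Well Can a Relevance Threshold Be Resolved?}\\[6pt]
Exact Minimax Limits under Quadratic-Mean Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect can be classified as negligible or meaningful only to the extent that the data resolve the threshold between the two. Let $\lambda_n$ be that threshold in standard errors, let $\varepsilon$ be the relative margin around it, and let $R_n^*$ be the minimax sum of error probabilities. For a scalar model that is differentiable in quadratic mean at zero, Hait (2026) proved that $\liminf R_n^*\ge2\{1-\Phi(\varepsilon\kappa)\}$ when $\lambda_n\to\kappa$.

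We find the limit of $R_n^*$ under the same assumption, in every fixed dimension and for every bounded convex relevance region. There are only two possibilities. Either $R_n^*=1$ for all large $n$, or $R_n^*$ converges to the minimax risk of the Gaussian limit problem. A testability condition decides which occurs. In a testable model we also obtain $\log R_n^*\sim-\varepsilon^2\lambda_n^2/2$ for every shrinking threshold with $\lambda_n\to\infty$, without assuming a uniformly consistent estimator.

When $\lambda_n\to0$, smooth testable models satisfy
\[
1-R_n^*=\Gamma\lambda_n^m+o(\lambda_n^m).
\]
Here $m$ is the least degree of a polynomial that separates negligible from meaningful effects, and $\Gamma$ is given by a variational formula. The constant is positive outside a discrete set of margins. This gain is attainable in every testable model, and we identify how much smoothness prevents a larger one. Intervals and ellipsoids have $m=2$. Every polytope of dimension at least two has $m\asymp\log(1/\varepsilon)$, and for a cube $m$ grows logarithmically with the dimension, with an explicit constant.
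\end{abstract}

\section{Introduction}

A study is often meant to decide whether an effect is large enough to matter. With one outcome, the negligible effects form an interval $[-\Delta_n,\Delta_n]$. With several outcomes they form a region $\Delta_nK$, such as a box with one margin for each outcome. The difficulty of the decision depends on the size of this region compared with the sampling error.

Hait (2026) formulated the scalar decision as a minimax problem. Given $n$ independent observations from $P_\theta$, one must distinguish $|\theta|\le(1-\varepsilon)\Delta_n$ from $|\theta|\ge(1+\varepsilon)\Delta_n$. Suppose that the model is differentiable in quadratic mean at zero with information $I_0$, and that $\lambda_n=\sqrt{nI_0}\,\Delta_n\to\kappa$. The main theorem of that paper states that
\begin{equation}
\liminf_{n\to\infty}R_n^*\ge2\{1-\Phi(\varepsilon\kappa)\}.
\label{eq:hait}
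\end{equation}
Hait also computed the minimax risk $R_\infty^*(\kappa)$ of the Gaussian limit problem. Convergence of $R_n^*$ to this value was shown only for Gaussian observations, because the meaningful class contains distant parameters about which a local assumption says nothing. Consistency for $\lambda_n\to\infty$ was obtained from a separate assumption on an estimator, and vector parameters were left open. This leads to the question studied here:

\begin{quote}
\emph{How much of the minimax risk is determined by quadratic-mean differentiability at a single point?}
\end{quote}

We give the answer in three parts. First, this assumption determines the limit up to one binary alternative (Theorem~\ref{thm:main}). Distant parameters either make every classifier useless or have no effect on the limit. In the second case $R_n^*\to R_\infty^*(\kappa)$, and $\log R_n^*\sim-\varepsilon^2\lambda_n^2/2$ if $\lambda_n\to\infty$ and $\Delta_n\to0$. For $\kappa>0$, no model attains \eqref{eq:hait}.

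Second, we measure what can still be gained over guessing when $\lambda_n\to0$. Let $m$ be the least degree of a polynomial that separates the two classes. In smooth models the gain is $\Gamma\lambda_n^m+o(\lambda_n^m)$, and in rough models it can only be larger (Theorems~\ref{thm:main} and~\ref{thm:edge}). Convergence of experiments cannot give such a result, since its error may be far larger than $\lambda_n^m$. We construct classifiers whose power, in suitable coordinates, has a prescribed Taylor polynomial at each finite sample size.

Third, we determine how $m$ depends on the relevance region (Theorem~\ref{thm:degree}). The quadratic gain found by Hait for a Gaussian mean does not persist in higher dimensions. With two outcomes, a symmetric rectangular region and $\varepsilon=0.1$, the gain is of order $\lambda_n^4$. The exponent diverges as the margin narrows or as outcomes are added.

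\section{Related work and distinction from local asymptotic theory}

Romano (2005) used Gaussian limit experiments to construct asymptotically optimal equivalence tests. The lower bound $\liminf R_n^*\ge R_\infty^*(\kappa)$ comes from the same body of theory, namely the asymptotic representation of power functions (van der Vaart, 1998, Chapter~15).

The treatment of distant parameters also has classical roots. Conditions for uniform distinguishability go back to Le Cam and Schwartz (1960); see Ermakov (2013) and Larsson, Ruf and Ramdas (2026) for versions that use finite partitions. The combination of a truncated score with a uniformly consistent test appears in the proof of the Bernstein--von Mises theorem (van der Vaart, 1998, Lemma~10.3). Our finite-alphabet reduction adapts these ideas. The exponent for $\lambda_n\to\infty$ is the usual moderate-deviation constant, for which lower bounds are known (Puhalskii and Spokoiny, 1998; Ermakov, 2025). In the regimes $\kappa>0$, our contribution is to show that the bounds are attained over the full classes under a condition that is also necessary.

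For Gaussian means, Blanchard, Carpentier and Gutzeit (2018) study convex null hypotheses, and Kania, Manole, Wasserman and Balakrishnan (2025) study $\ell_p$ balls. Both seek the order of the separation needed for a fixed risk as the dimension grows. We fix the geometry and seek the risk itself, in an arbitrary regular model.

Polynomials enter several neighboring problems. The duality between moment matching and polynomial approximation is used by Lepski, Nemirovski and Spokoiny (1999) and by Cai and Low (2011). At low signal-to-noise ratio, the divergence between two given Gaussian mixtures is governed by their first unequal moment (Katsevich and Bandeira, 2020). Closest to our use of degree, McCormack (2025) shows that the sample size needed for a nontrivial unbiased multinomial test is the least degree of a separating polynomial. Here the degree appears as an exponent of the minimax risk. We are not aware of an earlier result that gives this exponent and its constant for general regions, or that transfers them to models differentiable at only one point. To estimate the degree we use the symmetrization of Minsky and Papert (1969), the rational functions of Newman (1964) and Beigel, Reingold and Spielman (1995), and a theorem of Sherstov (2013). Barvinok (2003) treats the related problem of approximating a norm by a polynomial.

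\section{Relevance regions and their resolution}

\subsection{The classification problem}

Let $X_1,\dots,X_n$ be independent with law $P_\theta$, where $\Theta\subset\R^d$ contains a neighborhood of zero. We call the model \emph{regular} if it is differentiable in quadratic mean at zero with nonsingular information. This means that, for $\theta$ near zero, $P_\theta$ has a density with square root $\xi_\theta\in L^2(\nu)$ such that
\[
\bigl\|\xi_\theta-\xi_0-\tfrac12\theta^\top\dot\ell\,\xi_0\bigr\|=o(|\theta|),
\qquad I_0=E_0\dot\ell\dot\ell^\top\ \text{is positive definite}.
\]

Let $K$ be a compact convex set with zero in its interior, not necessarily symmetric, and let $\|u\|_K=\inf\{t>0:u\in tK\}$. Fix $\varepsilon\in(0,1)$ and put
\[
A=\{u:\|u\|_K\le1-\varepsilon\},\qquad B=\{u:\|u\|_K\ge1+\varepsilon\}.
\]
For $\Delta_n>0$, the negligible and meaningful classes are $\mathcal N_n=\Theta\cap\Delta_nA$ and $\mathcal M_n=\Theta\cap\Delta_nB$. A rule $\phi_n$ with values in $[0,1]$ has risk
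\[
R_n(\phi_n)=\sup_{\theta\in\mathcal N_n}E_\theta\phi_n+\sup_{\theta\in\mathcal M_n}E_\theta(1-\phi_n),
\qquad R_n^*=\inf_{\phi_n}R_n(\phi_n).
\]
We call $1-R_n(\phi_n)$ its \emph{gain}. The resolution index is
\[
\lambda_n=\sqrt n\,r\Delta_n,\qquad r=\min_{\|u\|_K=1}(u^\top I_0u)^{1/2}.
\]
For $K=[-1,1]$ these are the definitions of Hait (2026).

Replacing $(\theta,K,\Delta_n)$ by $(I_0^{1/2}\theta,\ r^{-1}I_0^{1/2}K,\ r\Delta_n)$ changes neither the problem nor $\lambda_n$. \emph{We use these standardized coordinates throughout.} Thus $I_0$ is the identity and $\lambda_n=\sqrt n\,\Delta_n$. The function $\|\cdot\|_K$ is $1$-Lipschitz, and some $u_0$ satisfies $|u_0|=\|u_0\|_K=1$.

\subsection{The Gaussian benchmark}

For a bounded function $\phi$ on a Euclidean space, write $G\phi(x)=E\phi(x+Z)$, where $Z$ is standard normal on that space. Let $\mathcal F$ be the set of Gaussian power functions $G\phi$ with $\phi:\R^d\to[0,1]$ measurable. For a function $F$ on $\R^d$, define
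\[
\gap F=\inf_BF-\sup_AF.
\]
The minimax risk for one observation from $N(\kappa u,I)$, with $u\in A$ against $u\in B$, is
\begin{equation}
R_\infty^*(\kappa)=1-\sup_{f\in\mathcal F}\gap f(\kappa\,\cdot).
\label{eq:gauss}
\end{equation}
This function is continuous on $(0,\infty)$. Indeed, the experiment is equivalent to $N(u,\kappa^{-2}I)$, which is continuous in $\kappa$ in total variation, uniformly in $u$.

\subsection{The separation degree}

The \emph{separation degree} $m=m(K,\varepsilon)$ is the least degree of a nonconstant polynomial $p$ with $\gap p\ge0$. It is unchanged by invertible linear maps of $K$, so it does not depend on the Fisher information.

Write $f^{[j]}$ for the homogeneous term of degree $j$ in the Taylor series of $f$ at zero. Define
\begin{equation}
\begin{aligned}
\mathcal F_m&=\{f\in\mathcal F:\ f\ge f(0)\text{ on }\R^d,\ \ f^{[1]}=\dots=f^{[m-1]}=0\},\\
\Gamma&=\sup\{\gap(f^{[m]}+q):\ f\in\mathcal F_m,\ q\text{ a polynomial of degree less than }m\}.
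\end{aligned}
\label{eq:Gamma}
\end{equation}

\begin{proposition}[Basic properties]
\label{prop:basic}
The degree $m$ is finite and even, and $0\le\Gamma<\infty$. We have $\Gamma>0$ if and only if some polynomial of degree $m$ has positive gap. For each $K$, this holds for all $\varepsilon$ outside a set that can accumulate only at zero.
\end{proposition}

The proof is in Appendix A.1.

\subsection{Testability}

We call the model \emph{testable} if for every $\delta>0$ there are a sample size $k$ and a rule $\omega(X_1,\dots,X_k)\in[0,1]$ such that
\begin{equation}
\inf_{\theta\in\Theta,\ |\theta|\ge\delta}E_\theta\omega>E_0\omega.
\label{eq:testable}
\end{equation}
The advantage may be arbitrarily small, and it is required at only one sample size.

It suffices that for each $\delta$ some bounded vector-valued $\psi$ satisfies $E_0\psi=0$ and $\inf_{|\theta|\ge\delta}|E_\theta\psi|>0$. One then takes $\omega=\frac12+t\,\psi(X_1)^\top\psi(X_2)$ with $t$ small. Every location family on $\R^d$ is therefore testable, with $\psi$ the centered coordinatewise arctangent. So is every model with compact $\Theta$ that is continuous in total variation and has $P_\theta\ne P_0$ for $\theta\ne0$, since a finite subcover supplies finitely many indicators.

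\section{The exact resolution law}

\begin{theorem}[Resolution dichotomy]
\label{thm:main}
Suppose that the model is regular and $\Delta_n\to0$. If the model is not testable, then $R_n^*=1$ for all large $n$. If it is testable, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda_n\to0$, then $\displaystyle\liminf_{n\to\infty}\lambda_n^{-m}(1-R_n^*)\ge\Gamma$, and $1-R_n^*=o(\lambda_n)$.
\item If $\lambda_n\to\kappa\in(0,\infty)$, then $R_n^*\to R_\infty^*(\kappa)$.
\item If $\lambda_n\to\infty$, then $\lambda_n^{-2}\log R_n^*\to-\varepsilon^2/2$.
\end{enumerate}
\end{theorem}

The first assertion is immediate. If \eqref{eq:testable} fails for some $\delta$, then every rule has risk at least one as soon as $\mathcal M_n$ contains all parameters with $|\theta|\ge\delta$. Constant rules have risk one. Parts (a)--(c) are proved in Sections~\ref{sec:sub}--\ref{sec:super}.

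\begin{remark}[Comparison with uniform estimation]
For $\Delta_n\to0$, the Uniform Resolution Condition of Hait (2026) implies testability, through the rule $\mathbf1\{|\hat\theta_n|>\delta/2\}$. The converse fails. The model $N(\tanh\theta,1)$, $\theta\in\R$, is testable but has no uniformly consistent estimator. The model $N(\theta/(1+\theta^2),1)$ is regular and not testable, because $P_\theta\to P_0$ as $\theta\to\infty$. Both cases of the theorem therefore occur.
\end{remark}

\subsection{Two reductions}

The first reduction gives lower bounds on the risk. Let $\xi,\xi'$ be real unit vectors in $L^2(\nu)$, let $P,P'$ have densities $\xi^2,\xi'^2$, and put $\alpha=\int|\xi\xi'|\,d\nu$. Then
\begin{equation}
\|P^n-P'^n\|_{\mathrm{TV}}\le(1-\alpha^{2n})^{1/2}\le\{2n(1-\alpha)\}^{1/2}\le\sqrt n\,\|\xi-\xi'\|.
\label{eq:hell}
\end{equation}

\begin{lemma}[Limits of power functions]
\label{lem:limit}
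In a regular model, let $f_n(x)=E_{x/\sqrt n}\phi_n$ for arbitrary rules $\phi_n$. Every subsequence of $(f_n)$ has a further subsequence that converges locally uniformly to an element of $\mathcal F$.
\end{lemma}

\begin{proof}
By \eqref{eq:hell}, $|f_n(x)-f_n(x')|\le|x-x'|/2+o(1)$ uniformly on bounded sets. A diagonal argument gives a locally uniformly convergent subsequence. The local experiments converge to $\{N(x,I)\}$, so any pointwise limit of their power functions is a power function in that experiment (van der Vaart, 1998, Theorems~7.2, 9.4 and~15.1).
\end{proof}

The second reduction gives all our classifiers. It replaces blocks of observations by letters from a finite alphabet, keeping both testability and nearly all of the information.

\begin{lemma}[Finite-alphabet reduction]
\label{lem:finite}
Suppose that the model is regular and testable, and let $\tau\in(0,1)$. There are integers $k,J$ and a randomized statistic $W$ of $X_1,\dots,X_k$, with finitely many values in $\R^J$, such that $v(\theta)=k^{-1/2}E_\theta W$ has the following properties.
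\begin{enumerate}[label=\textup{(\roman*)}]
\item $E_0W=0$, $E_0WW^\top=I$, and $P_\theta(W=w)=P_0(W=w)\{1+\sqrt k\,w^\top v(\theta)\}$ for all $\theta\in\Theta$.
\item $v(\theta)=D\theta+o(|\theta|)$, where $LD=\tau I$ for some $d\times J$ matrix $L$ of operator norm less than one.
\item $|v(\theta)|\ge c\min(|\theta|,1)$ for all $\theta\in\Theta$ and some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regularity gives $E_0\dot\ell=0$ and, for bounded functions $g$ of $k$ observations,
\begin{equation}
E_\theta g=E_0g+\theta^\top E_0(gS)+o(|\theta|),\qquad S=\sum_{i=1}^k\dot\ell(X_i).
\label{eq:deriv}
\end{equation}
Approximate $\dot\ell$ in $L^2(P_0)$ by simple functions. This gives a finite partition of the sample space for which the conditional expectation $\bar\ell$ of $\dot\ell$ given the cell satisfies $\bar I:=E_0\bar\ell\bar\ell^\top>\tau^2I$. After merging cells, we may assume that each has positive $P_0$-probability. By \eqref{eq:deriv}, $E_\theta\bar\ell=\bar I\theta+o(|\theta|)$. Choose $\delta>0$ so that $|E_\theta\bar\ell|\ge\tau^2|\theta|/2$ for $|\theta|\le\delta$, and take $k$ and $\omega$ from \eqref{eq:testable}.

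The letter attached to $X_1,\dots,X_k$ consists of their $k$ cells and one coin toss with success probability $(1+\omega)/3$. Every letter has positive probability at $\theta=0$. Let $1,W^{(1)},\dots,W^{(J)}$ be an orthonormal basis, under that law, of the functions of the letter, and put $W=(W^{(1)},\dots,W^{(J)})$. Expanding the likelihood ratio of the letter in this basis gives (i).

By \eqref{eq:deriv}, $v$ has derivative $D=k^{-1/2}E_0(WS^\top)$ at zero. Thus $k|Du|^2$ is the squared norm of the projection of $u^\top S$ onto functions of the letter. Projecting onto functions of the cells alone gives $D^\top D\ge\bar I>\tau^2I$. Hence $L=\tau(D^\top D)^{-1}D^\top$ satisfies (ii).

By (i), $|E_\theta g-E_0g|\le C_g|v(\theta)|$ for every function $g$ of the letter. Take $g=\bar\ell(X_1)$ for $|\theta|\le\delta$, and let $g$ be the coin toss for $|\theta|\ge\delta$. This proves (iii).
\end{proof}

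Compute $W_1,\dots,W_N$ from $N=\lfloor n/k\rfloor$ disjoint blocks, and set
\[
Y_n=N^{-1/2}\sum_{i=1}^NW_i,\qquad y_n(\theta)=E_\theta Y_n=\sqrt{Nk}\,v(\theta).
\]
Our rules have the form $\chi(Y_n)$; averaging over the coins makes them functions of the data with the same risk. We say that functions converge \emph{smoothly} if they and all their derivatives converge locally uniformly. Four facts will be used.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Means.} Let $\Delta_n\to0$ and $\Delta_nu_n\in\Theta$. If $u_n\to u$, then $y_n(\Delta_nu_n)/\lambda_n\to Du$. If $|u_n|\to\infty$, then $|y_n(\Delta_nu_n)|/\lambda_n\to\infty$. These follow from (ii) and (iii).

\item \emph{Tails.} By Hoeffding's inequality, there is $c_1>0$ with $P_\theta\{|Y_n-y_n(\theta)|\ge t\}\le2Je^{-c_1t^2}$ for all $\theta\in\Theta$, $n\ge k$ and $t>0$.

\item \emph{Power.} For bounded $\chi$, (i) gives $E_\theta\chi(Y_n)=G_n\chi(y_n(\theta))$, where $G_n\chi$ is the polynomial
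\[
G_n\chi(y)=E_0\Bigl[\chi(Y_n)\prod_{i=1}^N(1+N^{-1/2}W_i^\top y)\Bigr].
\]
If $\chi_n\to\chi$ uniformly and $\chi$ is bounded and continuous, then $G_n\chi_n\to G\chi$ smoothly. To see this, fix a real $y$. For large $N$ the product is a probability density, under which $Y_n$ converges in law to $N(y,I)$ by Lindeberg's theorem. This gives pointwise convergence. For complex $y$, the Cauchy--Schwarz inequality gives $|G_n\chi_n(y)|\le\|\chi_n\|_\infty e^{|y|^2/2}$, so Montel's theorem applies.

\item \emph{Lifting a Gaussian rule.} For $f=G\phi\in\mathcal F$, put $\tilde\phi(y)=E\phi\{Ly+(I-LL^\top)^{1/2}Z\}$. Since $\|L\|<1$, this is a continuous function from $\R^J$ to $[0,1]$, and $G\tilde\phi(y)=f(Ly)$. Put
\[
\zeta_M(y)=\{1-\tilde\phi(y)\}\min\{1,(|y|-M)_+\}.
\]
Then $\zeta_M\ge0$, and $\tilde\phi+\zeta_M$ takes values in $[0,1]$ and equals one for $|y|\ge M+1$. By dominated convergence, $G\zeta_M\to0$ smoothly as $M\to\infty$.
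\end{enumerate}

\subsection{The subcritical regime: the exact gain}
\label{sec:sub}

For real $s>1$, call the model \emph{$s$-smooth} if $\|\xi_\theta-\Pi(\theta)\|=O(|\theta|^s)$ near zero for some polynomial $\Pi$ with coefficients in $L^2(\nu)$. A minimal exponential family, at an interior point of its natural parameter space, is $s$-smooth for every $s$.

\begin{theorem}[Exact subcritical gain]
\label{thm:edge}
Suppose that the model is regular, testable and $s$-smooth, that $\lambda_n\to0$, and that
\begin{equation}
\sqrt n\,\Delta_n^s=o(\lambda_n^m).
\label{eq:smoothcond}
\end{equation}
Then
\begin{equation}
1-R_n^*=\Gamma\lambda_n^m+o(\lambda_n^m).
\label{eq:edge}
\end{equation}
Condition \eqref{eq:smoothcond} is automatic for $s\ge m$. If it fails for a given $s>1$ and a given sequence with $\lambda_n\to0$, then \eqref{eq:edge} fails in some regular, testable, $s$-smooth model.
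\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:edge}]
Steps 1--4 construct a rule with nearly the gain $\Gamma\lambda_n^m$, using only regularity and testability. Step 5 bounds the gain of every rule, and Step 6 gives the counterexample. Write $j_mF$ for the Taylor polynomial of $F$ of order $m$ at zero.

\medskip\noindent\emph{Step 1: auxiliary functions.}
On $\R^J$, for $b\ge0$,
\begin{equation}
G(e^{-b|\cdot|^2})(y)=(1+2b)^{-J/2}e^{-b|y|^2/(1+2b)}.
\label{eq:heat}
\end{equation}
Let $V$ be the span of the partial derivatives of $e^{-|y|^2/2}$ of order at most $m$. Its elements are continuous and vanish at infinity. Since $G$ commutes with differentiation,
\begin{equation}
GV=\{p(y)e^{-|y|^2/4}:\deg p\le m\}.
\label{eq:V}
\end{equation}
Hence $j_mG$ is a linear bijection from $V$ onto the polynomials of degree at most $m$.

Next, let
\[
h(y)=\{1-e^{-|y|^2/(2m)}\}^{m/2}\asymp\min(|y|^m,1).
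\]
As $m$ is even, $h$ is a linear combination of functions $e^{-a|y|^2}$ with $0\le a\le1/4$. By \eqref{eq:heat}, $h=G\sigma$ for a continuous $\sigma$ that has a finite limit at infinity. Fix $t>0$ with $t\|\sigma\|_\infty\le1/4$, and put $t'=t(2m)^{-m/2}$.

\medskip\noindent\emph{Step 2: a Gaussian rule whose power has a strict minimum.}
Fix $f\in\mathcal F_m$ and a polynomial $q$ of degree less than $m$, with $q(0)=0$ and $\gap(f^{[m]}+q)\ge0$. Fix $\tau\in(0,1)$, apply Lemma~\ref{lem:finite}, and then fix $\eta\in(0,1)$.

Take $\tilde\phi$ and $\zeta_M$ from (F4), and choose $\psi_M\in V$ with $j_mG\psi_M=j_mG\zeta_M$. Then $\psi_M\to0$ in $V$ as $M\to\infty$. The function $E_M=G(\zeta_M-\psi_M)$ tends to zero smoothly and satisfies $j_mE_M=0$ and $E_M\ge-\|\psi_M\|_\infty$. Use Taylor's theorem for $|y|\le1$ and the last inequality for $|y|>1$. For large $M$ this gives $E_M\ge-\eta th/2$ everywhere, and also $\|\psi_M\|_\infty\le\eta/8$. Fix such an $M$ and define
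\[
\chi=(1-\eta)(\tilde\phi+\zeta_M-\psi_M)+\eta(\tfrac12+t\sigma),\qquad H=G\chi.
\]
Then $\eta/8\le\chi\le1-\eta/8$. Since $f\in\mathcal F_m$,
\begin{equation}
H(y)-H(0)\ge\tfrac12\eta t\,h(y),\qquad
j_mH(y)=H(0)+(1-\eta)f^{[m]}(Ly)+\eta t'|y|^m.
\label{eq:H}
\end{equation}
The function $\chi$ is continuous and has a limit $\chi_\infty$ at infinity. This is also the limit of $H$, so $\chi_\infty>H(0)$.

\medskip\noindent\emph{Step 3: exact correction at sample size $n$.}
Put
\[
Q_n(y)=(1-\eta)(\tau\lambda_n)^m\,q\{Ly/(\tau\lambda_n)\}.
\]
The coefficients of $Q_n$ tend to zero because $\deg q<m$. By (F3), $j_mG_n\to j_mG$ on the finite-dimensional space $V$, and $j_mG_n\chi\to j_mH$. For large $n$ there is therefore $\gamma_n\in V$, with $\gamma_n\to0$, such that
\[
j_mG_n(\chi+\gamma_n)=j_mH+Q_n.
\]
For large $n$, $\phi_n=(\chi+\gamma_n)(Y_n)$ takes values in $[0,1]$. Let $H_n=G_n(\chi+\gamma_n)$. The difference $H_n-H-Q_n$ tends to zero smoothly, and its Taylor polynomial of order $m$ vanishes. Hence, uniformly on bounded sets,
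\begin{equation}
H_n(y)=H(y)+Q_n(y)+o(1)\,|y|^{m+1}.
\label{eq:Hn}
\end{equation}

\medskip\noindent\emph{Step 4: the gain of $\phi_n$.}
Let $F_n(u)=\lambda_n^{-m}\{E_{\Delta_nu}\phi_n-H(0)\}$. Consider any sequence with $\Delta_nu_n\in\Theta$, and write $y_n=y_n(\Delta_nu_n)$. If $u_n\to u$, then (F1), \eqref{eq:H} and \eqref{eq:Hn} give
\[
F_n(u_n)\to F(u):=(1-\eta)\tau^m(f^{[m]}+q)(u)+\eta t'|Du|^m.
\]
If $|u_n|\to\infty$, then $|y_n|/\lambda_n\to\infty$, and we claim that $F_n(u_n)\to\infty$. Along a subsequence on which $y_n$ is bounded, $Q_n(y_n)=o(|y_n|^m)$. Then \eqref{eq:H} and \eqref{eq:Hn} give $H_n(y_n)-H(0)\ge c|y_n|^m$ eventually, for some $c>0$. Along a subsequence on which $|y_n|\to\infty$, (F2) gives $E_{\Delta_nu_n}\phi_n\to\chi_\infty>H(0)$. The claim follows in both cases.

Applying these limits to nearly least favorable sequences in $A$ and $B$, we obtain
\[
\liminf_{n\to\infty}\lambda_n^{-m}\{1-R_n(\phi_n)\}\ge\gap F
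\ge(1-\eta)\tau^m\gap(f^{[m]}+q)-\eta t'\sup_{u\in A}|Du|^m.
\]
Neither $t'$ nor $D$ depends on $\eta$. Let $\eta\downarrow0$, then $\tau\uparrow1$, and take the supremum over $(f,q)$. This proves $\liminf\lambda_n^{-m}(1-R_n^*)\ge\Gamma$.

\medskip\noindent\emph{Step 5: upper bounds on the gain.}
Let $\Pi$ be a polynomial with coefficients in $L^2(\nu)$ such that $e(\theta):=\|\xi_\theta-\Pi(\theta)\|=o(|\theta|)$. For complex $z$ near zero, put
\[
\tilde\xi_z=\Pi(z)\Bigl\{\int\Pi(z)^2\,d\nu\Bigr\}^{-1/2}.
\]
This is holomorphic in $z$ and real for real $z$, with $\tilde\xi_0=\xi_0$ and $\|\xi_\theta-\tilde\xi_\theta\|\le2e(\theta)$. Because $\int\tilde\xi_z^2\,d\nu=1$,
\[
\int|\tilde\xi_z|^2\,d\nu=1+2\|\operatorname{Im}\tilde\xi_z\|^2\le1+C|z|^2.
\]

Now choose rules with $R_n(\phi_n)\le\min(1,R_n^*+\lambda_n^{m+1})$, and set
\[
f_n(x)=E_{x/\sqrt n}\phi_n,\qquad
\tilde f_n(x)=\int\phi_n\,\bigl(\tilde\xi_{x/\sqrt n}^{\,2}\bigr)^{\otimes n}\,d\nu^n.
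\]
The function $\tilde f_n$ is holomorphic on a complex ball with radius proportional to $\sqrt n$, and $|\tilde f_n(x)|\le e^{C|x|^2}$ there. By \eqref{eq:hell}, $|f_n(x)-\tilde f_n(x)|\le2\sqrt n\,e(x/\sqrt n)$ for real $x$. By Lemma~\ref{lem:limit} and Montel's theorem, every subsequence has a further subsequence along which $f_n\to f\in\mathcal F$ and $\tilde f_n\to f$ smoothly. It suffices to bound the gain along such a subsequence.

Suppose that an integer $l\ge1$ satisfies $\sqrt n\,e(\Delta_nu)=o(\lambda_n^l)$ for every $u$. Taylor's theorem gives, for each $u$,
\begin{equation}
\frac{f_n(\lambda_nu)-f_n(0)}{\lambda_n^l}=q_n(u)+f^{[l]}(u)+o(1),
\qquad q_n=\sum_{j=1}^{l-1}\lambda_n^{j-l}\tilde f_n^{[j]}.
\label{eq:taylor}
\end{equation}
For each $a\in A$ and $b\in B$, we also have, for large $n$,
\begin{equation}
0\le1-R_n(\phi_n)\le f_n(\lambda_nb)-f_n(\lambda_na).
\label{eq:pair}
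\end{equation}

In any regular model we may take $\Pi$ of degree one and $l=1$. Then $q_n=0$, and $\limsup\lambda_n^{-1}(1-R_n^*)\le\gap f^{[1]}$. A linear function has gap at most zero. This completes the proof of Theorem~\ref{thm:main}(a).

Under \eqref{eq:smoothcond} we may take $l=m$. The coefficients of $q_n$ are then bounded. Otherwise, dividing by their norm and passing to a subsequence would give a nonzero polynomial of degree less than $m$ that vanishes at zero. By \eqref{eq:taylor} and \eqref{eq:pair} its gap would be nonnegative, contrary to the definition of $m$.

We may therefore assume that $q_n\to q$. Boundedness of $q_n$ also gives $f^{[j]}=\lim\tilde f_n^{[j]}=0$ for $1\le j<m$. For fixed $x\ne0$, the point $x/\sqrt n$ eventually belongs to $\mathcal M_n$, so $R_n(\phi_n)\le1$ implies $f_n(x)\ge f_n(0)$. Hence $f\in\mathcal F_m$. Now \eqref{eq:taylor} and \eqref{eq:pair} give
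\[
\limsup\lambda_n^{-m}(1-R_n^*)\le\gap(f^{[m]}+q)\le\Gamma,
\]
which proves \eqref{eq:edge}. If $s\ge m$, then eventually $\sqrt n\,\Delta_n^s\le n^{(1-m)/2}\lambda_n^m$, so \eqref{eq:smoothcond} holds.

\medskip\noindent\emph{Step 6: necessity of \eqref{eq:smoothcond}.}
Let $P_\theta$ be the normal law on $\R^{d+1}$ with identity covariance and mean $(\theta,M\|\theta\|_K^s)$. This model is regular, testable and $s$-smooth, with $I_0=I$. Thresholding the sample mean of the last coordinate achieves the gain
\[
2\Phi(Mc_s\sqrt n\,\Delta_n^s/2)-1,\qquad c_s=(1+\varepsilon)^s-(1-\varepsilon)^s.
\]
If \eqref{eq:smoothcond} fails, then $\sqrt n\,\Delta_n^s\ge\beta\lambda_n^m$ infinitely often for some $\beta>0$. Hence $\limsup\lambda_n^{-m}(1-R_n^*)\ge Mc_s\beta/\sqrt{2\pi}$, which exceeds $\Gamma$ for large $M$.
\end{proof}

\begin{remark}[Both bounds in Theorem~\ref{thm:main}(a) are sharp]
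Theorem~\ref{thm:edge} shows that the first bound is attained. For the second, take any positive $\beta_n\to0$ and let $w(t)=\sup\{\beta_n:(1-\varepsilon)\Delta_n\le t\}$. In Step 6, replace the last mean by $\int_0^{\|\theta\|_K}w(t)\,dt=o(|\theta|)$. The model remains regular and testable, and its gain is at least $2\Phi(\varepsilon\beta_n\lambda_n)-1\asymp\beta_n\lambda_n$.
\end{remark}

\subsection{The critical regime: convergence of the minimax risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take any rules $\phi_n$, and a subsequence along which $f_n\to f$ as in Lemma~\ref{lem:limit}. For $a\in A$ and $b\in B$,
\[
1-R_n(\phi_n)\le f_n(\lambda_nb)-f_n(\lambda_na)\to f(\kappa b)-f(\kappa a).
\]
Taking the infimum over $a$ and $b$ shows that $\liminf R_n^*\ge R_\infty^*(\kappa)$.

Conversely, fix $f\in\mathcal F$ and $\tau\in(0,1)$, and let $\phi_n=(\tilde\phi+\zeta_M)(Y_n)$ as in (F4). Let $\Delta_nu_n\in\Theta$. If $u_n\to u$, then (F1) and (F3) give
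\[
E_{\Delta_nu_n}\phi_n\to f(\tau\kappa u)+G\zeta_M(\kappa Du).
\]
If $|u_n|\to\infty$, then (F1) and (F2) give $E_{\Delta_nu_n}\phi_n\to1$. Since $\zeta_M\ge0$,
\[
\liminf_{n\to\infty}\{1-R_n(\phi_n)\}\ge\gap f(\tau\kappa\,\cdot)-\sup_{u\in A}G\zeta_M(\kappa Du).
\]
Let $M\to\infty$ and optimize over $f$ to obtain $\limsup R_n^*\le R_\infty^*(\tau\kappa)$. Finally let $\tau\uparrow1$ and use the continuity of $R_\infty^*$.
\end{proof}

\begin{corollary}[The two-point bound is never attained]
\label{cor:strict}
In every regular model with $\lambda_n\to\kappa\in(0,\infty)$, the limit of $R_n^*$ exists and is strictly larger than $2\{1-\Phi(\varepsilon\kappa)\}$. For $K=[-1,1]$ and a testable model, the limit is
\[
\Phi(a-c)+\Phi(-a-c)+\Phi(c-b)-\Phi(-c-b),
\]
where $a=(1-\varepsilon)\kappa$, $b=(1+\varepsilon)\kappa$, and $c>0$ solves $e^{-b^2/2}\cosh(bc)=e^{-a^2/2}\cosh(ac)$.
\end{corollary}

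\begin{proof}
The displayed expression is the value of $R_\infty^*(\kappa)$ computed by Hait (2026, Proposition~1). For the strict inequality, note that the supremum in \eqref{eq:gauss} is attained, because the set of rules is weak-$*$ compact and the gap is upper semicontinuous on it. Suppose that a minimax rule had risk at most $2\Phi(-\varepsilon\kappa)<1$. It would then be optimal for the two means $(1\pm\varepsilon)\kappa u_0$. By the Neyman--Pearson lemma it would equal $\mathbf1\{u_0^\top y>\kappa\}$ almost everywhere. The power of that rule tends to zero in the direction $-u_0$, so its risk is at least one, a contradiction.
\end{proof}

\subsection{The supercritical regime: the error exponent}
\label{sec:super}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For the lower bound, let $P_\pm$ be the laws at $(1\pm\varepsilon)\Delta_nu_0$, and put $\beta_n(j)=\int dP_-^j\wedge dP_+^j$. Then $R_n^*\ge\beta_n(n)$. The function $\beta_n$ is nonincreasing. It also satisfies $\beta_n(i+j)\ge\beta_n(i)\beta_n(j)$, because a minimum of products is at least the product of the minima.

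Fix $t>0$ and let $n'=\lceil t^2/\Delta_n^2\rceil$. Local asymptotic normality gives $\beta_n(n')\to2\Phi(-\varepsilon t)$; this is the two-point limit behind \eqref{eq:hait}. Since $\beta_n(n)\ge\beta_n(n')^{\lceil n/n'\rceil}$ and $\lceil n/n'\rceil\sim\lambda_n^2/t^2$,
\[
\liminf_{n\to\infty}\lambda_n^{-2}\log R_n^*\ge t^{-2}\log\{2\Phi(-\varepsilon t)\}.
\]
The right side tends to $-\varepsilon^2/2$ as $t\to\infty$.

For the upper bound, fix $\tau\in(0,1)$, put $M=1+\sup_{u\in A}|Du|$, and use
\[
\phi_n=\mathbf1\{\|LY_n\|_K>\tau\lambda_n\ \text{ or }\ |Y_n|>M\lambda_n\}.
\]
By a subsequence argument, it suffices to bound the error probability at $\theta_n=\Delta_nu_n\in\mathcal N_n\cup\mathcal M_n$ in two cases. Write $y_n=y_n(\theta_n)$.

If $|u_n|\to\infty$, an error requires $|Y_n-y_n|\ge|y_n|-M\lambda_n$. By (F1) and (F2), its probability is eventually below $e^{-C\lambda_n^2}$ for every $C$.

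If $u_n\to u\in A\cup B$, then $y_n/\lambda_n\to Du$ and $Ly_n/\lambda_n\to\tau u$. The map $y\mapsto\|Ly\|_K$ is $1$-Lipschitz, so an error requires $|Y_n-y_n|\ge\{\tau\varepsilon-o(1)\}\lambda_n$. Choose a finite set $U$ of unit vectors with $\max_{w\in U}w^\top y\ge\tau|y|$ for all $y$. The $W_i$ are bounded, their covariance tends to $I$ because $\theta_n\to0$, and $\lambda_n=o(\sqrt N)$. Bernstein's inequality therefore bounds the error probability by
\[
|U|\exp\bigl[-\{\tau^4\varepsilon^2/2-o(1)\}\lambda_n^2\bigr].
\]
Letting $\tau\uparrow1$ completes the proof.
\end{proof}

\section{The shape of the relevance region}

The exponent in Theorem~\ref{thm:main}(c) depends only on the distance from zero to the nearest boundary point. The subcritical gain depends on the whole region. We begin with two cases in which the constant has a closed form. Below, $\varphi$ is the standard normal density.

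\begin{proposition}[Intervals and balls]
\label{prop:explicit}
If $K=[-1,w]$ with $w\ge1$, then $m=2$ and $\Gamma=2\varepsilon\varphi(1)\{1-\varepsilon+(1+\varepsilon)w\}$. If $K$ is the unit ball in $\R^d$, then $m=2$ and $\Gamma=\varepsilon E|\chi_d^2-d|/d$.
\end{proposition}

\begin{proof}
In both cases a quadratic separates the classes. For $f=G\phi$,
\[
f^{[2]}(u)=\tfrac12E\bigl[\phi(Z)\{(u^\top Z)^2-|u|^2\}\bigr].
\]
For the ball, average $f^{[2]}+q$ over the spheres of radii $1\pm\varepsilon$. The term $q$ cancels, and the gap is at most $(2\varepsilon/d)E(|Z|^2-d)_+$, which is the stated value. Equality holds for $q=0$ and $\phi=\mathbf1\{|y|^2>d\}$, whose power lies in $\mathcal F_2$.

For the interval, $f\in\mathcal F_2$ has $f^{[2]}(u)=\beta u^2$ with $0\le\beta\le\varphi(1)$, and $\mathbf1\{|y|>1\}$ attains the upper value. Thus $\Gamma=\varphi(1)\sup_t\gap p_t$, where $p_t(u)=u^2-tu$. Put $a=1-\varepsilon$ and $b=1+\varepsilon$. The gap is at most $p_t(-b)-p_t(-a)$, which increases in $t$, and at most $p_t(bw)-p_t(-a)$, which decreases in $t$. At $t=b(w-1)$, both bounds and the gap equal $2\varepsilon(a+bw)$.
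\end{proof}

For $K=[-1,1]$ this recovers the gain $4\varepsilon\varphi(1)\lambda_n^2$ found by Hait (2026) in the Gaussian experiment. By Theorem~\ref{thm:edge}, the same expansion holds in every regular, testable, $2$-smooth model. Regions with corners behave differently. Write $\rho=(1+\varepsilon)/(1-\varepsilon)$, and let $T_j$ be the Chebyshev polynomial of degree $j$.

\begin{theorem}[Size of the separation degree]
\label{thm:degree}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K=-K$, then $m=2$ if and only if $K\subset E\subset\rho K$ for some ellipsoid $E$ centered at zero.
\item If $K$ is a polytope, then $m\asymp\log(1/\varepsilon)$ as $\varepsilon\downarrow0$, with constants depending on $K$.
\item If $K$ is an invertible linear image of $[-1,1]^d$, then
\[
T_{m/2-1}(\rho)^2<d\le(m+1)\,T_{m/2}(\rho)^2.
\]
Consequently, for fixed $\varepsilon$,
\[
m=\frac{\log d}{2\artanh\sqrt\varepsilon}+O(\log\log d)\qquad(d\to\infty).
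\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A.2. It also shows that a cube has $m=2$ exactly when $d\le\rho^2$, and that it has $m=4$ and $\Gamma>0$ when $\rho^2<d<T_2(\rho)^2$. For $\varepsilon=0.1$ these two bounds are approximately $1.49$ and $3.95$. With two or three outcomes and a symmetric margin for each, the gain in a smooth testable model is therefore of exact order $\lambda_n^4$, whatever the correlation between the outcomes.

\section{Discussion}

\subsection{What regularity determines}

Hait (2026) identified two obstacles to transferring the Gaussian minimax risk to a general model: uniformity near zero and the behavior of distant alternatives. The first requires no further assumption. The second reduces to \eqref{eq:testable}, without which no classifier has any gain.

Additional smoothness is needed only for the leading term of the subcritical gain. For $\Delta_n=n^{-\gamma}$ with $\gamma>1/2$, and for $1<s<m$, condition \eqref{eq:smoothcond} reads $\gamma<(m-1)/\{2(m-s)\}$. Beyond this second boundary, a term too small to affect the Fisher information can supply most of the gain.

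\subsection{Limitations and extensions}

The dimension is fixed in Theorems~\ref{thm:main} and~\ref{thm:edge}. Theorem~\ref{thm:degree}(c) compares these fixed-dimensional problems and is not a joint limit in $n$ and $d$. We do not treat nuisance parameters or dependent observations. The supercritical result is on the logarithmic scale. We have evaluated $\Gamma$ in closed form only for intervals and balls, and at a margin where $\Gamma=0$, equation \eqref{eq:edge} gives only $o(\lambda_n^m)$. Finally, our classifiers establish attainability and have not been tuned for small samples.

\section{Conclusion}

For a shrinking relevance region, quadratic-mean differentiability at zero leaves two possibilities. Either classification is eventually impossible, or the model has the Gaussian limiting risk and the Gaussian error exponent. Below the square-root scale, a testable model does asymptotically at least as well as the Gaussian one, and a smooth model does equally well. The order of that gain is set by the degree of the simplest polynomial that separates negligible from meaningful effects.

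\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Barvinok, A. (2003). Approximating a norm by a polynomial. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807. Springer.
\item Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. \emph{Journal of Computer and System Sciences} 50, 191--202.
\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12, 3713--3735.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Ermakov, M. (2013). On distinguishability of hypotheses. arXiv:1308.4295.
\item Ermakov, M. (2025). Bahadur asymptotic efficiency in the zone of moderate deviation probabilities. arXiv:2504.19331.
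\item Hait, S. (2026). When is a relevance threshold statistically resolvable? Minimax limits for effect classification. arXiv:2609.15811.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Katsevich, A. and Bandeira, A. (2020). Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202.
\item Larsson, M., Ruf, J. and Ramdas, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics} 31, 140--150.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
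\item Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.
\item Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Mathematical Journal} 11, 11--14.
\item Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4, 203--272.
\item Romano, J. P. (2005). Optimal testing of equivalence hypotheses. \emph{Annals of Statistics} 33, 1036--1047.
\item Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing} 42, 2329--2374. Theorem numbers refer to arXiv:0910.1862.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\section*{Appendix}

\subsection*{A.1 Proof of Proposition~\ref{prop:basic}}

\emph{The degree.} Choose $R$ with $(1+\varepsilon)K\subset\{|u|<R\}$, and a polynomial $p_0$ within $\varepsilon/2$ of $\|\cdot\|_K$ on $\{|u|\le2R\}$. For large $j$, the polynomial $p_0(u)+(|u|/R)^{2j}$ is less than one on $A$ and at least $1+\varepsilon/2$ on $B$. Thus $m<\infty$. A polynomial with nonnegative gap is bounded below on $\R^d$. Its leading form is therefore nonnegative, and its degree is even.

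\emph{Finiteness of $\Gamma$.} Constant $f$ and $q$ show that $\Gamma\ge0$. The coefficients of $f^{[m]}$ are bounded uniformly over $\mathcal F$. The polynomials $q$ with $q(0)=0$, $\deg q<m$ and $\gap(f^{[m]}+q)\ge0$ for some $f\in\mathcal F$ also form a bounded set. Otherwise a normalized limit would be nonconstant, of degree less than $m$, and of nonnegative gap. Evaluating at one point of $A$ and one of $B$ now gives $\Gamma<\infty$.

\emph{Positivity.} If $\Gamma>0$, then \eqref{eq:Gamma} supplies a polynomial with positive gap, whose degree must be $m$. Conversely, suppose that $p$ has degree $m$ and positive gap. Then $p^{[m]}\ge0$. By \eqref{eq:V} in dimension $d$, the function $f(x)=\frac12+t\,p^{[m]}(x)e^{-|x|^2/4}$ belongs to $\mathcal F_m$ for small $t>0$. Taking $q=t(p-p^{[m]})$ gives $\Gamma\ge t\gap p>0$.

\emph{Exceptional margins.} Let $\varepsilon_1<\varepsilon_2$. We claim that
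\begin{equation}
\text{some polynomial of degree $m(K,\varepsilon_1)$ has positive gap for the margin $\varepsilon_2$.}
\label{eq:strict}
\end{equation}
Take a polynomial of that degree which, for the margin $\varepsilon_1$, is nonpositive on $A$ and nonnegative on $B$. Average it over Euclidean balls of radius $\varepsilon_2-\varepsilon_1$. The degree is unchanged. For the margin $\varepsilon_2$, the average is nonnegative on $B$. It is negative on the compact set $A$, because a nonzero polynomial cannot vanish on a ball. This proves \eqref{eq:strict}.

It follows that $\Gamma>0$ whenever $m(K,\varepsilon_1)=m(K,\varepsilon)$ for some $\varepsilon_1<\varepsilon$. The function $m(K,\cdot)$ is nonincreasing with positive integer values, so this excludes only finitely many points of each interval $[\varepsilon_0,1)$. \qed

\subsection*{A.2 Proof of Theorem~\ref{thm:degree}}

\emph{Part (a).} If $K\subset E\subset\rho K$, the quadratic form that defines $E$ has nonnegative gap. Conversely, let $p$ have degree two and nonnegative gap. By symmetry, $p(u)+p(-u)$ has nonnegative gap, and hence so does the nonzero form $Q=p^{[2]}\ge0$. Put $t=\sup_AQ>0$. Since $Q\ge t$ on $B$, the form is positive definite, and $(1-\varepsilon)K\subset\{Q\le t\}\subset(1+\varepsilon)K$.

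\medskip\noindent\emph{Part (b), upper bound.} We adapt the construction of Newman (1964) and Beigel, Reingold and Spielman (1995). Write $\|u\|_K=\max_{i\le F}\ell_i(u)$, with one linear form for each facet. Choose $R\ge1$ with $|\ell_i|\le R$ on $K$ for all $i$. Let $k$ and $l$ be the least integers with $9^k\ge2F$ and $2^l\varepsilon\ge R\sqrt{2F}$. Define
\[
S(t)=\prod_{j=0}^l\left\{\frac{2^j\varepsilon+(t-1)}{2^j\varepsilon-(t-1)}\right\}^{2k}+\frac{t^2}{R^2}\ge0.
\]
Every factor is at most one for $t\le1$, so $S\le2$ on $[-R,1]$. Every factor is at least one for $t\ge1$. If $\varepsilon\le t-1\le2^l\varepsilon$, then some $j\le l$ satisfies $2^j\varepsilon\le t-1\le2^{j+1}\varepsilon$, and that factor is at least $9^k$. For larger $t$, we have $t^2/R^2\ge2F$. Hence $S\ge2F$ on $[1+\varepsilon,\infty)$, away from its poles.

The function $\sum_iS(\ell_i(u))-2F$ is therefore nonpositive on $A$, negative at zero, and nonnegative on $B$ wherever it is defined. Multiply it by the product of the denominators, which are even powers. By continuity, the result is a nonconstant polynomial with nonnegative gap. Its degree is at most $2kF(l+1)+2=O\{\log(1/\varepsilon)\}$.

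\medskip\noindent\emph{Part (b), lower bound.} We use Theorem~1.10 of Sherstov (2013) on the intersection of two majorities. For odd $N$, it states that a polynomial in $x,y\in\{-1,1\}^N$ has degree $\Omega(\log N)$ if it is negative when $\sum x_i$ and $\sum y_i$ are both negative, and positive otherwise.

Take $u^*$ in the relative interior of a $(d-2)$-dimensional face of $K$. Exactly two forms, say $\ell_1$ and $\ell_2$, equal one at $u^*$, and they are linearly independent. Choose $v_1,v_2$ with $\ell_i(v_j)=\delta_{ij}$ for $i,j\le2$. For some $c>0$,
\[
\|u^*+sv_1+tv_2\|_K=1+\max(s,t)\qquad(|s|,|t|\le c).
\]
For small $\varepsilon$, let $N$ be the largest odd integer not exceeding $c/(2\varepsilon)$. By \eqref{eq:strict}, some polynomial of degree $m$ is negative on $\{\|u\|_K\le1-2\varepsilon\}$ and positive on $\{\|u\|_K\ge1+2\varepsilon\}$. Evaluate it at $u^*+sv_1+tv_2$ with $s=c\sum x_i/N$ and $t=c\sum y_i/N$. Since $|s|,|t|\ge2\varepsilon$, the result has the sign pattern in Sherstov's theorem. Hence $m=\Omega\{\log(1/\varepsilon)\}$.

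\medskip\noindent\emph{Part (c), first inequality.} After a linear change of variables, $A=[-1,1]^d$ and $B=\{\max_j|u_j|\ge\rho\}$. For even $l\ge2$ we have $T_l\ge-1$ on $\R$, so
\begin{equation}
\gap\sum_{j=1}^dT_l(u_j)\ge T_l(\rho)-(d-1)-d=2\{T_{l/2}(\rho)^2-d\}.
\label{eq:cheb}
\end{equation}
If $m\ge4$, the gap must be negative for $l=m-2$. If $m=2$, the inequality reads $1<d$.

\medskip\noindent\emph{Part (c), second inequality.} By \eqref{eq:strict} and continuity in $\rho$, it suffices to prove the inequality when some polynomial $p$ of degree $m$ is negative on $A$ and nonnegative on $B$. Put $w=T_{m/2}(\rho)^{-2}=2/\{T_m(\rho)+1\}$, and suppose that $dw>m+1$.

Consider Lagrange interpolation at the nodes $\cos(i\pi/m)$, $0\le i\le m$. The weights for evaluation at $\rho$ alternate in sign and sum to one, and their absolute values sum to $T_m(\rho)$. The positive weights thus have total $1/w$. Separating them from the negative weights gives probability measures $\pi_0,\pi_1$ on $[-1,1]$ such that $\pi_0$ and $w\delta_\rho+(1-w)\pi_1$ have the same moments up to order $m$. The $d$-fold products of these two measures give $p$ the same mean, which is negative.

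Let $g(i)$ be the mean of $p$ when $i$ uniformly chosen coordinates equal $\rho$ and the others are drawn independently from $\pi_1$. Each monomial of $p$ involves at most $m$ coordinates, so $g$ agrees on $\{0,\dots,d\}$ with a polynomial of degree at most $m$. We have $g(0)<0$ and $g(i)\ge0$ for $1\le i\le d$. The negative mean gives $\sum_i\binom diw^i(1-w)^{d-i}g(i)<0$, and hence
\[
\sum_{i=1}^d\binom diw^ig(i)<-g(0).
\]
On the other hand, the finite difference of $g$ of order $m+1$ vanishes. Since $\binom di\ge\binom{m+1}i\{d/(m+1)\}^i$ for $i\le m+1\le d$,
\[
-g(0)=\sum_{i=1}^{m+1}(-1)^i\binom{m+1}ig(i)\le\sum_{i=1}^{m+1}\binom diw^ig(i).
\]
These two displays contradict each other, so $dw\le m+1$. The asymptotic formula follows from the two inequalities and $T_j(\rho)=\cosh(2j\artanh\sqrt\varepsilon)$.

\medskip\noindent\emph{Low degrees for the cube.} A quadratic form that is at most one on $[-1,1]^d$ has trace at most one, as averaging over the vertices shows. Its value at $\rho$ times some coordinate vector is then at most $\rho^2/d$. By part (a), $m=2$ therefore requires $d\le\rho^2$. Inequality \eqref{eq:cheb} with $l=2$ gives the converse. With $l=4$ it gives a positive gap when $d<T_2(\rho)^2$, so $m=4$ and $\Gamma>0$ when $\rho^2<d<T_2(\rho)^2$. \qed

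\end{document}
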